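# Collective Shadow Descent: Tight Bounds for Warm-Started Training of Quantum Circuits with Jointly Measured Ancillas

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often a Parametrized Quantum Circuit (PQC) with $d$ Pauli-rotation parameters must be run during training, when its fixed gates are black boxes and it can only be run forwards. The Inner Product Circuit of Pramanik and Chandra superposes all $d$ parameter-shifts using about $\log_2 d$ ancillas, but the way it measures them amounts to sampling one coordinate. We store the ancillas instead, and measure those of $k$ runs jointly. Consider a normalized objective that is smooth and satisfies a Polyak–Łojasiewicz inequality around a warm start, with fixed constants. We prove that minimizing it to a small error $\varepsilon$ takes

$$\Theta\Big(d^2\log\frac1\varepsilon+\frac{d^2}{\varepsilon}\Big(\frac1d+\gamma+\frac1{\sqrt k}\Big)\Big)$$

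runs in the worst case, among all adaptive algorithms that measure batches of $k$ independent runs. Here $\gamma$ bounds the gap between the best energy of the ansatz and the ground energy. For $\gamma\le 1/d$, our algorithm thus needs $O(d/\varepsilon+d^2\log(1/\varepsilon))$ runs, while every method without quantum memory between runs needs $\Omega(d^2/\varepsilon)$. The terms $d/\varepsilon$ and $\gamma d^2/\varepsilon$ remain necessary with unrestricted quantum memory.

## 1. Introduction

Most of the quantum cost of a Variational Quantum Algorithm is spent on derivatives. The Parameter-Shift Rule (PSR) [2, 3] treats the $d$ coordinates separately, and their errors add up. A gradient of fixed Euclidean accuracy therefore costs order $d^2$ shots. Simultaneous perturbation (SPSA) [4] and forward gradients [5] use fewer circuits per iteration, at the price of a larger variance.

Pramanik and Chandra [1] proposed to remove one factor of $d$ by quantum means. Their Stochastic Shadow Descent (`SSD`) uses an Inner Product Circuit (`IPC`), in which a small index register selects all the shifts in superposition. This raises the question of whether such a register can save a factor of $d$ when every shot is counted. We show that it can. For well-conditioned, warm-started training at high accuracy, the optimal saving is of order $\min\{d,1/\gamma,\sqrt k\}$. Here $\gamma$ is the error of the ansatz and $k$ is the number of independent runs measured together.

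Section 1.1 fixes the model, Section 2 summarizes the results, and Section 3 explains the idea and its relation to earlier work. Section 4 constructs the gradient estimator, and Section 5 analyzes training. Section 6 proves the lower bounds, and Section 7 concludes.

### 1.1. Problem-Setting and Assumptions

Let $d\ge4$. The objective is

$$f(\theta)=\langle\psi(\theta)|H|\psi(\theta)\rangle,\qquad |\psi(\theta)\rangle=V_dU_d(\theta_d)\cdots V_1U_1(\theta_1)|\iota\rangle .$$

Here $U_j(\theta_j)=e^{-i\theta_jP_j/2}$ for Pauli operators $P_j$, and the $V_j$ are fixed unitaries. The observable is normalized so that $0\preceq H\preceq\mathbb 1$. We write $f^*=\min f$.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz.

**Assumption 2 (warm start).** We are given $\theta^{(0)}$ with $f(\theta^{(0)})-f^*\le\Delta\le1$. For some $0<\mu\le\min\{1,L\}$, the Polyak–Łojasiewicz inequality $\|\nabla f\|^2\ge2\mu(f-f^*)$ holds wherever $f-f^*\le20\Delta$.

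**Assumption 3 (ansatz error).** $f^*-\lambda_{\min}(H)\le\gamma$.

Assumption 3 always holds with $\gamma=1$. It holds with $\gamma=0$ if the ansatz contains a ground state, as in the preparation of a reachable target state.

Algorithms know $H$, the $P_j$ and the constants above. They access the $V_j$ only through executions.

**Definition 1.** An *execution* is one run of the circuit on a fresh copy of $|\iota\rangle$. Each angle may be read from ancillas, in superposition, and arbitrary operations may act on the ancillas between gates. The algorithm receives the output state. A *forward algorithm* interleaves executions with arbitrary quantum operations on its ancillas and on the outputs received.

**Definition 2.** A forward algorithm has *batch size* $k$ if it works in rounds of the following form. It makes at most $k$ executions, on separate and mutually unentangled ancillary registers. It then makes an arbitrary joint measurement of all their ancillas and outputs. Only classical information passes between rounds.

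Batch size 1 means that no quantum memory is kept between executions. This covers the PSR, SPSA, `SSD`, Hadamard tests with controlled generators, and classical shadows of the output, combined with any classical optimizer.

**Definition 3.** An *$\varepsilon$-solution* is a point with $f(\theta)\le f^*+\varepsilon$.

Our cost measure is the worst-case number of executions. Other gates are not counted.

## 2. Main Contributions

First, we construct an unbiased estimator of the whole gradient (Proposition 1). It uses $2k$ executions and has mean-squared error at most

$$\frac{d^2}{k}\Big(\frac1d+\operatorname{Var}_{\psi(\theta)}(H)+\frac5{\sqrt k}\Big).$$

It needs none of Assumptions 1–3, and it stores only $\lceil\log_2(d+2)\rceil$ qubits per execution.

Second, we use it in an algorithm called Collective Shadow Descent (`CSD`), and we prove a matching lower bound (Theorems 1 and 3). Fix $L\ge1$, $\mu\le1/16$ and $\Delta=1/80$. Let $k\ge1$, let $0\le\gamma\le1/2$, and let $\varepsilon$ be below an absolute constant. Under Assumptions 1–3, the optimal number of executions for finding an $\varepsilon$-solution with probability $2/3$ at batch size $k$ is

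$$\Theta\Big(d^2\log\frac1\varepsilon+\frac d\varepsilon+\frac{\gamma d^2}{\varepsilon}+\frac{d^2}{\varepsilon\sqrt k}\Big).\tag{1}$$

For $\varepsilon\log(1/\varepsilon)\le1/d$, our bounds give the following table.

| Algorithms | $\gamma\le1/d$ | Constant $\gamma>0$ |
|---|---|---|
| No quantum memory ($k=1$) | $\Theta(d^2/\varepsilon)$ | $\Theta(d^2/\varepsilon)$ |
| Batch size $k\le d^2$ | $\Theta(d^2/(\varepsilon\sqrt k))$ | $\Theta(d^2/\varepsilon)$ |
| All forward algorithms | $\Theta(d/\varepsilon)$ | $\Theta(d^2/\varepsilon)$ |

Third, for $\gamma=0$ we remove the conditioning from the leading term (Theorem 2). With one larger batch at the end, the cost is $O(d/\varepsilon)$ with an absolute constant, plus terms of lower order in $1/\varepsilon$.

## 3. Motivation

The observable measured by the `IPC` is diagonal on the index register. That register could therefore be measured before the circuit starts, without changing the statistics. For a Pauli observable, one shot estimates the derivative along $v$ by $\pm d\,v_j$, with $j$ uniformly random. Its second moment is $d\|v\|^2$, which is about $d^2$ for Gaussian $v$. So the factor saved in the circuit count of [1] reappears in the noise constant of its convergence theorem.

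The register holds more information than this measurement reads. If we add an unshifted branch, labelled $0$, then every derivative $\partial_jf$ appears in an off-diagonal entry $\rho_{0j}$ of the register's state. Two obstacles remain. The $d$ observables for these entries do not commute, and the noise in each is of order $\rho_{00}+\rho_{jj}$. A joint measurement of many registers overcomes the first obstacle. For the second, we apply $H$ minus its estimated mean on branch $0$. This produces the required signal while making $\rho_{00}$ as small as the energy variance.

**Earlier work.** Harrow and Napp [6] proved a lower bound of order (system size)$^2/\varepsilon$ for optimizers that receive classical samples of derivatives. Coyle et al. [5] proved a Cramér–Rao bound for gradient recovery from a shot oracle. Neither model allows joint measurements across executions. The faster general-purpose gradient methods known to us use phase oracles [7] or shadow tomography [8, 9], and they apply inverses of the circuit's gates. Such methods can beat (1), but they do not apply to unknown gates that cannot be reversed. Other savings rely on commutation structure in the ansatz [10].

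Several of our ingredients are known. The dependence of gradient noise on the energy variance is familiar from variational Monte Carlo [11]. That an index register stores a Gram matrix was used in [12]. The joint measurements are taken from [13, 14, 15, 16]. A $\sqrt k$ gain from $k$-copy measurements is known for state tomography [17, 18]. Our lower bound must also handle an algorithm that chooses the states it measures. To our knowledge, both the saving in training cost and its characterization (1) are new.

## 4. Estimating Gradients with Stored Registers

Put $a_0=\psi(\theta)$ and $a_j=\psi(\theta+\pi e_j)$. Since $U_j(\pi)=-iP_j$, we have $a_j=2\partial_j\psi$. Normalization gives $\operatorname{Re}\langle a_0,a_j\rangle=0$. Hence, for every real $\bar f$,

$$\partial_jf=\operatorname{Re}\langle(H-\bar f)a_0,a_j\rangle.\tag{2}$$

> **Algorithm 1: Stored Index Circuit (`SIC`)**
>
> **Inputs:** $\theta$, and operators $K_0,K_1$ of norm at most 1 on the main register.
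>
> 1. Prepare a $(d+2)$-dimensional index register in the state $\frac1{\sqrt2}\big(|0\rangle+d^{-1/2}\sum_{j=1}^d|j\rangle\big)$.
> 2. For $j=1,\dots,d$, apply $U_j(\theta_j)$, then $U_j(\pi)$ controlled on $|j\rangle$, then $V_j$.
> 3. Make a two-outcome measurement with accepting Kraus operator $|0\rangle\langle0|\otimes K_0+\sum_{j=1}^d|j\rangle\langle j|\otimes K_1$. On rejection, reset the index register to $|d+1\rangle$.
> 4. Discard the main register.
>
> **Output:** the unmeasured index register.

Let $\rho$ be the output state, and put $b_0=K_0a_0$ and $b_j=K_1a_j$. For real $u=(u_0,\dots,u_d,0)$, taking the partial trace gives

$$u^{\mathsf T}\rho\,u=\frac12\Big\|u_0b_0+\frac1{\sqrt d}\sum_{j=1}^du_jb_j\Big\|^2.\tag{3}$$

We measure the stored registers using the following result.

**Fact 1** ([13]; [14, Theorem 1.9]). *For all $k,m\ge1$, there is a measurement on $k$ copies of an unknown state $\rho$ on $\mathbb C^m$ whose Hermitian output $\hat\rho$ satisfies $\mathbb E\hat\rho=\rho$. For every Hermitian $O$,*

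$$\operatorname{Var}\operatorname{tr}(O\hat\rho)\le\frac{2\operatorname{tr}(O^2\rho)}{k}+\frac{2\operatorname{tr}(O^2)}{k^{3/2}}.$$

This is the second-moment formula of [14], traced against $O\otimes O$, together with the bound $\mathbb E\,\ell(\lambda)\le2\sqrt k$ stated there. The measurement depends only on $k$ and $m$.

One *call* to our estimator uses $2k$ executions:

1. Measure $\{H,\mathbb 1-H\}$ on $k$ copies of $\psi(\theta)$. Let $\bar f\in[0,1]$ be the frequency of the first outcome.
2. Run `SIC` $k$ times with $K_0=H-\bar f$ and $K_1=\mathbb 1$. Its third step is then one controlled block-encoding of $H-\bar f$.
3. Apply Fact 1 to the $k$ registers, and return $\hat g_j=2\sqrt d\,\operatorname{Re}\hat\rho_{0j}$.

**Proposition 1.** *For every circuit and every $\theta$, we have $\mathbb E\hat g=\nabla f(\theta)$ and*

$$\mathbb E\|\hat g-\nabla f(\theta)\|^2\le\frac{d^2}{k}\Big(\frac1d+\operatorname{Var}_{\psi(\theta)}(H)+\frac5{\sqrt k}\Big).$$

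*Proof.* Condition on $\bar f$. By (2) and (3),

$$\rho_{00}=\frac{\|b_0\|^2}2,\qquad\rho_{jj}=\frac1{2d},\qquad\operatorname{Re}\rho_{0j}=\frac{\partial_jf}{2\sqrt d}.$$

So $\hat g$ is conditionally unbiased. Write $\hat g_j=\operatorname{tr}(O_j\hat\rho)$ with $O_j=\sqrt d(|0\rangle\langle j|+|j\rangle\langle0|)$. Since $O_j^2=d(|0\rangle\langle0|+|j\rangle\langle j|)$, Fact 1 gives

$$\operatorname{Var}(\hat g_j\mid\bar f)\le\frac{1+d\|b_0\|^2+4d/\sqrt k}{k}.$$

Finally, $\|b_0\|^2=\operatorname{Var}_{\psi(\theta)}(H)+(\bar f-f)^2$ and $\mathbb E(\bar f-f)^2\le1/(4k)$. Average over $\bar f$ and sum over $j$. ∎

The proposition also holds for mixed inputs and for fixed gates replaced by channels on the main register. Indeed, these can be purified with an environment that the algorithm never touches.

## 5. Collective Shadow Descent

The algorithm is gradient descent with a growing number of calls per step. It does not benefit from batches larger than $d^2$, so we replace $k$ by $\min\{k,d^2\}$. Define

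$$\chi=\frac1d+\gamma+\frac5{\sqrt k},\qquad\nu=\frac\mu{4L},\qquad\Delta_t=(1-\nu)^t\Delta.$$

> **Algorithm 2: Collective Shadow Descent (`CSD`)**
>
> **Inputs:** $\theta^{(0)}$, accuracy $\varepsilon$, batch size $k$.
>
> Let $T$ be the first $t$ with $\Delta_t\le\varepsilon/10$. For $t=0,\dots,T-1$:
>
> 1. Let $N_t$ be the least multiple of $2k$ that is at least $\frac{2d^2}\mu+\frac{4d^2\chi}{\mu\Delta_t}$.
> 2. Let $g^{(t)}$ be the mean of $N_t/(2k)$ independent calls at $\theta^{(t)}$.
> 3. Set $\theta^{(t+1)}=\theta^{(t)}-g^{(t)}/L$.
>
> **Output:** $\theta^{(T)}$.

The stored registers occupy $O(d^2\log d)$ qubits, whatever the accuracy or the width of the circuit.

### 5.1. Convergence of `CSD`

**Theorem 1.** *Let $0<\varepsilon\le1/2$. Under Assumptions 1–3, `CSD` returns an $\varepsilon$-solution with probability at least $4/5$. Its number of executions is*

$$O\Big(\frac{Ld^2}{\mu^2}\Big[\log\frac1\varepsilon+\frac1\varepsilon\Big(\frac1d+\gamma+\frac1{\sqrt k}\Big)\Big]\Big).$$

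*Proof.* Put $\delta_t=f(\theta^{(t)})-f^*$. Since $(H-\lambda_{\min})^2\preceq H-\lambda_{\min}$, the energy variance at $\theta^{(t)}$ is at most $\gamma+\delta_t$. By Proposition 1, $g^{(t)}$ is unbiased with mean-squared error at most $2d^2(\chi+\delta_t)/N_t$.

Let $\tau$ be the first time at which $\delta_t>20\Delta$. For $t<\tau$, Assumptions 1 and 2 give

$$\begin{aligned}\mathbb E[\delta_{t+1}\mid\text{past}]&\le\delta_t-\frac{\|\nabla f(\theta^{(t)})\|^2}{2L}+\frac{d^2(\chi+\delta_t)}{LN_t}\\&\le(1-2\nu)\delta_t+\nu\Delta_t.\end{aligned}\tag{4}$$

Thus $\delta_t+\Delta_t$, stopped at $\tau$, is a nonnegative supermartingale that starts at or below $2\Delta$. It follows that $\Pr[\tau\le T]\le1/10$.

Induction on (4) also gives $\mathbb E[\delta_t\mathbf 1_{\tau>t}]\le\Delta_t$. By Markov's inequality, $\Pr[\delta_T>\varepsilon,\ \tau>T]\le1/10$.

For the cost, we have $N_t\le4d^2/\mu+4d^2\chi/(\mu\Delta_t)$. Sum this using $T=O(\nu^{-1}\log(1/\varepsilon))$ and $\sum_{t<T}\Delta_t^{-1}\le10/(\nu\varepsilon)$. ∎

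### 5.2. Removing the Conditioning from the Leading Term

The registers also encode the Jacobian of the state, which permits a Gauss–Newton step. We extract it by combining random purification with Hayashi's measurement [16], as in [14]. Matrix norms in this subsection are operator norms.

**Lemma 1.** *There is a measurement on $k$ copies of a state $\rho$ on $\mathbb C^m$ whose outcome is an $m\times m$ matrix of the form $Z=\zeta\Phi+\Xi$. Here $\zeta$ is a scalar, $\Phi\Phi^\dagger=\rho$, and $\mathbb E[\|\Xi\|/|\zeta|]\le3\sqrt{m/k}$.*

*Proof.* There is a channel that maps $\rho^{\otimes k}$ to $k$ copies of one uniformly random purification $\Phi\in\mathbb C^m\otimes\mathbb C^m$ ([15]; [14, Theorem 1.1]). Apply it. Then measure the POVM with density $|Z\rangle\langle Z|^{\otimes k}/k!$ relative to the standard complex Gaussian measure. These operators integrate to the projector onto the symmetric subspace.

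Given $\Phi$, the outcome has density $|\langle\Phi,Z\rangle|^{2k}/k!$. So $\zeta=\langle\Phi,Z\rangle$ satisfies $|\zeta|^2\sim\mathrm{Gamma}(k+1)$, and $\mathbb E|\zeta|^{-2}=1/k$. The remainder $\Xi$ is independent of $\zeta$. It is distributed as the projection of a standard complex Gaussian matrix $G$ onto $\Phi^\perp$. By Jensen's inequality, $\mathbb E\|\Xi\|\le\mathbb E\|G\|\le3\sqrt m$. ∎

**Theorem 2.** *Let $0<\varepsilon\le1/2$, and let Assumptions 1–3 hold with $\gamma=0$. A forward algorithm finds an $\varepsilon$-solution with probability at least $2/3$ using*

$$O\Big(\frac d\varepsilon+\frac{Ld^2}{\mu^3}\Big(\frac1{\sqrt\varepsilon}+\log d\Big)\Big)$$

*executions. The implied constant is absolute, and the last batch has size $O(d/\varepsilon)$.*

*Proof.* Shift $H$ so that $\lambda_{\min}(H)=f^*=0$. Then $f=\|r\|^2$ for $r(\theta)=\sqrt H\psi(\theta)$. Put $\varepsilon_1=\mu\sqrt\varepsilon/d$. If $\varepsilon_1<\Delta$, run `CSD` with $k=d^2$ to accuracy $\varepsilon_1$. Otherwise keep $\theta^{(0)}$. This stage fits within the second term of the bound. With probability at least $4/5$, it gives $\theta$ with $f(\theta)\le\min\{\varepsilon_1,\Delta\}$.

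Along the gradient flow from $\theta$, Assumption 2 gives exponential decay of $f$ and

$$\frac{\mathrm d}{\mathrm dt}\sqrt f\le-\sqrt{\mu/2}\,\|\nabla f\|.$$

The flow therefore has length at most $\sqrt{2\varepsilon_1/\mu}$. It ends at a zero $\theta+x^*$ of $r$, with $x^*$ in the ball $\mathcal B=\{x:\|x\|^2\le2\sqrt\varepsilon/d\}$.

Let $J$ be the Jacobian of $r$ at $\theta$. Every second partial derivative of $\psi$ has norm $1/4$. So, for $x\in\mathcal B$,

$$\|r(\theta+x)-r(\theta)-Jx\|\le\|x\|_1^2/8\le\sqrt\varepsilon/4.\tag{5}$$

Run `SIC` with $K_0=K_1=\sqrt H$ a total of $k'=\lceil240^2(d+2)/\varepsilon\rceil$ times, and apply Lemma 1. Put $u_x=(1,\sqrt d\,x/2,0)$. On $\mathcal B$ we have $\|u_x\|^2\le2$, and (3) gives $\sqrt2\|u_x^{\mathsf T}\Phi\|=\|r(\theta)+Jx\|$. Hence

$$\Big|\frac{\sqrt2}{|\zeta|}\|u_x^{\mathsf T}Z\|-\|r(\theta)+Jx\|\Big|\le\frac{2\|\Xi\|}{|\zeta|}\qquad(x\in\mathcal B).\tag{6}$$

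By Markov's inequality, the right side is at most $\sqrt\varepsilon/4$ with probability at least $9/10$.

Let $\hat x$ minimize $\|u_x^{\mathsf T}Z\|$ over $\mathcal B$. This is a convex problem that involves only the observed matrix $Z$. Applying (5) and (6) at both $\hat x$ and $x^*$ gives $\|r(\theta+\hat x)\|\le\sqrt\varepsilon$. The total success probability is at least $7/10$. ∎

## 6. Lower Bounds

**Theorem 3.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $d\ge4$, $0\le\gamma\le1/2$ and $0<\varepsilon\le\varepsilon_0$. Suppose a forward algorithm makes at most $N$ executions. Suppose also that it finds an $\varepsilon$-solution with probability at least $2/3$ on every instance satisfying Assumptions 1–3 with $(L,\mu,\Delta)=(1,1/16,1/80)$. Then:*

*(a) $N\ge c\,(d+\gamma d^2)/\varepsilon$.*

*(b) If the algorithm has batch size $k$, then $N\ge c\,d^2\big(\log(1/\varepsilon)+1/(\varepsilon\sqrt k)\big)$.*

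*The hard circuits have $O(d+\log(1/\varepsilon))$ qubits.*

We may assume $N\le d^2/\varepsilon$. We write sums over measurement outcomes, which become integrals for continuous outcomes.

### 6.1. The Hard Circuits

The input is the all-zero state. The parametrized gates are $U_j=e^{-i\theta_jY_j/2}$ on $d$ *data* qubits, and $V_j=\mathbb 1$ for $j<d$. In this section, $|0\rangle$ is the all-zero data state and $|e_j\rangle$ has only qubit $j$ flipped. For $x\in\mathbb R^d$, put $|e_x\rangle=\sum_jx_j|e_j\rangle$.

For the analysis, we enlarge the data space by one orthogonal unit vector $|*\rangle$, which no execution populates. Define

$$R_w=\bigotimes_je^{-iw_jY_j/2},\qquad D_0=\sqrt{1-\gamma}\,|0\rangle\langle0|,\qquad D_1=\sqrt{\mathbb 1-D_0^2}.$$

Let $W_0,W_1$ be independent Haar-random isometries from the enlarged space into $\mathbb C^M$, where $M$ is a power of two chosen below. The gate $V_d$ is a unitary extension, using the remaining qubits, of the isometry

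$$S=\sum_{b\in\{0,1\}}|b\rangle\otimes W_bD_bR_w^\dagger.$$

The observable $H$ is the projector onto $b=1$. With $t_j=\tan((\theta_j-w_j)/2)$, the objective is

$$f=1-(1-\gamma)F,\qquad F=\prod_j(1+t_j^2)^{-1}.$$

It does not depend on $W=(W_0,W_1)$, and $f^*=\gamma$.

We check the assumptions. We have $\nabla F=-Ft$ and

$$\nabla^2F=F\big(tt^{\mathsf T}-\tfrac12\operatorname{diag}(1+t_j^2)\big).$$

Since $F(1+\|t\|^2)\le1$, this matrix has norm at most 1, so $L=1$ is valid. If $f-f^*\le1/4$, then $F\ge1/2$. Using $\|t\|^2\ge1-F$, we get $\|\nabla f\|^2\ge(f-f^*)/8$ there.

Finally, set $w_j=2\arctan z_j$. Draw the $z_j$ independently with density $a^{-1}\cos^2(\pi z_j/(2a))$ on $[-a,a]$, where $a^2=1/(80d)$. At $\theta^{(0)}=0$ we have $1-F\le\|z\|^2\le1/80$, so this point is a valid warm start.

### 6.2. From Training to Fisher Information

We use a version of the van Trees method [19] based on Hardy's inequality. For a density $q$ of $z$, let $\mathcal J(q)=\int\|\nabla q\|^2/q$. The prior has $\mathcal J_0=80\pi^2d^2$.

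For an experiment with outcome probabilities $p_w(y)$, let

$$I(w)=\sum_y\frac{\|\nabla_wp_w(y)\|^2}{p_w(y)}$$

be the trace of its Fisher information. Expand the square in the definition of $\mathcal J$, and use $\sum_y\nabla p_w(y)=0$ and $|\mathrm dw_j/\mathrm dz_j|\le2$. This gives

$$\mathbb E\,\mathcal J(\text{posterior})\le\mathcal J(q)+4\,\mathbb E_qI(w).\tag{7}$$

Let $z_{\mathcal X}$ denote the projection of $z$ onto a subspace $\mathcal X$ of dimension $d'\ge3$. Hardy's inequality, applied to $\sqrt q$ on each slice parallel to $\mathcal X$, gives

$$\mathbb E_q\|(z-z_0)_{\mathcal X}\|^{-2}\le\frac{\mathcal J(q)}{(d'-2)^2}\qquad\text{for every }z_0.\tag{8}$$

It applies because all our densities have Lipschitz, compactly supported square roots.

An $\varepsilon$-solution $\hat\theta$ has $F\ge1-2\varepsilon$, and so $\|t\|^2\le4\varepsilon$. Modulo $2\pi$, it lies within distance $4\sqrt\varepsilon$ of $w$. For small $\varepsilon_0$, the estimate $\hat z_j=\tan(\hat\theta_j/2)$ therefore satisfies $\|\hat z-z\|^2\le16\varepsilon$. Apply Markov's inequality and (8) to the final posterior, with $\mathcal X=\mathbb R^d$ and $z_0=\hat z$. We find that success with probability at least $1/2$ requires

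$$\mathbb E\,\mathcal J(\text{final posterior})\ge\frac{d^2}{128\,\varepsilon}.\tag{9}$$

### 6.3. Unrestricted Memory: Proof of Theorem 3(a)

We adapt the choice-of-purification method from quantum metrology [20, 21]. Purify the whole algorithm and defer its measurements. Its final state $\Omega$ is obtained from $N$ uses of $S$, separated by isometries independent of $w$ and $W$. By Cauchy–Schwarz, the distribution of its output, averaged over $W$, satisfies

$$I(w)\le4\,\mathbb E_W\sum_j\|\partial_j\Omega\|^2.\tag{10}$$

Each $\partial_j\Omega$ is a sum of $N$ terms, one for each use of $S$.

Put $\Gamma_j=iY_j/2$. Then $S^\dagger\partial_jS=\Gamma_j$ and $\|\partial_jS\|=1/2$. In the inner product of two different terms, the later use contributes $\Gamma_j$ on a fresh data qubit. This operator commutes with the controlled rotations and has expectation zero in the initial state. The terms are therefore orthogonal, and (10) gives $I(w)\le dN$.

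Now suppose $\gamma>0$. When $w$ moves to $w+he_j$, replace $W_1$ by $W_1e^{hX_j}$, where $X_j=-D_1^{-1}\Gamma_jD_1^{-1}$ is anti-Hermitian. Haar invariance shows that the averaged distribution is unchanged. So (10) also holds with the resulting derivative of $S$, which is

$$\dot S_j=\frac12\Big(\sqrt{1-\gamma}\,|0\rangle\otimes W_0|0\rangle-\frac{1-\gamma}{\sqrt\gamma}\,|1\rangle\otimes W_1|0\rangle\Big)\langle e_j|R_w^\dagger.$$

Here we used $\langle0|\Gamma_j=\frac12\langle e_j|$ and $D_1-D_1^{-1}=-\frac{1-\gamma}{\sqrt\gamma}|0\rangle\langle0|$. Multiplying out gives

$$S^\dagger\dot S_j=0,\qquad\sum_j\dot S_j^\dagger\dot S_j=\frac{1-\gamma}{4\gamma}\sum_jR_w|e_j\rangle\langle e_j|R_w^\dagger\preceq\frac{\mathbb 1}{4\gamma}.$$

The $N$ terms are again orthogonal, so $I(w)\le N/\gamma$.

By (7) and (9),

$$\frac{d^2}{128\,\varepsilon}\le80\pi^2d^2+4N\min\{d,1/\gamma\}.$$

This proves (a) for small $\varepsilon_0$. ∎

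### 6.4. Bounded Batches: Proof of Theorem 3(b)

We use the instances with $\gamma=0$, which satisfy Assumption 3 for every $\gamma$. We first show that the algorithm gains little from $W$ being the same in every round. The one-sided comparison of likelihoods follows an idea from [22].

**Lemma 2.** *Let $M\ge C\,2^dN^2$ for a sufficiently large absolute constant $C$. For each $w$, redrawing $W$ in every round changes the $W$-averaged distribution of the transcript by at most $1/6$ in total variation.*

*Proof.* We may take all inputs to be pure and all measurements to have rank one. Realize $W_b$ as the polar factor of a matrix $G_b$ with independent $\mathcal{CN}(0,1/M)$ entries, and put $\eta=\max_b\|G_b-W_b\|$. The standard bound on Gaussian singular values [23] gives

$$\Pr\big[\eta>C'(2^{d/2}+s)/\sqrt M\big]\le4e^{-s^2}.$$

Hence $\mathbb E(1+\eta)^{2N}\le13/12$ for large $C$.

Replacing $W_b$ by $G_b$ changes $S$ by at most $\eta$ in norm. It assigns unnormalized weights to transcripts. The purified final vector changes by at most $(1+\eta)^N-1$, so the weights change by at most $(1+\eta)^{2N}-1$ in $\ell_1$. After averaging, the change is at most $1/12$. By Hölder's inequality, the same bound holds when the matrices are redrawn in every round.

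The Gaussian weight of a fixed transcript is $\prod_i|A_i(G)|^2$. Here the amplitude $A_i$ of round $i$ is a homogeneous polynomial in the entries of $G_0,G_1$. Bombieri's inequality [24], in its Gaussian form, states that homogeneous polynomials in independent standard complex Gaussians satisfy

$$\mathbb E|AB|^2\ge\mathbb E|A|^2\,\mathbb E|B|^2.$$

So each transcript has at least as much weight with shared Gaussian matrices as with redrawn ones. Returning to Haar isometries, we obtain $\sum(p^{\rm redrawn}-p^{\rm shared})_+\le1/6$. ∎

From now on, $W$ is redrawn in every round, and the algorithm succeeds with probability at least $1/2$.

Fix a history, and consider a round with $k$ executions. Let $\Sigma^0$ be the sum of the $k$ reduced data states just before $V_d$. It has trace $k$ and is determined by the history. Let $\Psi$ be the product state of the $k$ executions, including their ancillas, after $R_w^\dagger$ has been applied. Its reduced data states $\sigma_1,\dots,\sigma_k$ sum to $\Sigma=R_w^\dagger\Sigma^0R_w$.

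Absorb the rest of $S$ into the measurement and average over $W$. Then $p_w(y)=\langle\Psi|\Pi_y|\Psi\rangle$, for a POVM $\{\Pi_y\}$ that is independent of $w$. By Haar invariance of $W_1$, each $\Pi_y$ commutes with $U^{\otimes k}$ whenever $U$ is a unitary on the enlarged data space that fixes $|0\rangle$.

For data vectors $u,v$, define

$$E_{u,v}=\sum_{s=1}^k|u\rangle\langle v|_s,\qquad N_u=E_{u,u}.$$

The invariance implies that $\Pi_y$ commutes with $E_{u,v}$ for all $u,v\perp|0\rangle$.

Let $h$ be any data vector with $\langle0|h\rangle=1$. The generator $\sum_jx_j\Gamma_j$ differs from $\frac12(|h\rangle\langle e_x|-|e_x\rangle\langle h|)$ by an anti-Hermitian operator supported on $|0\rangle^\perp$. This difference does not affect the probabilities. Thus

$$\partial_xp_w(y)=\operatorname{Re}\langle\Psi|\Pi_y(E_{h,e_x}-E_{e_x,h})|\Psi\rangle.\tag{11}$$

The operator in parentheses has imaginary mean, which we may subtract from it. Apply Cauchy–Schwarz, and use the additivity of variance on product states. With $\|\cdot\|_{\rm F}$ denoting the Frobenius norm, this gives

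$$\sum_y\frac{(\partial_xp_w(y))^2}{p_w(y)}\le\big\|(|h\rangle\langle e_x|-|e_x\rangle\langle h|)\Sigma^{1/2}\big\|_{\rm F}^2.\tag{12}$$

The next lemma limits the gain from a batch of size $k$.

**Lemma 3.** *A round with $k$ executions has $I(w)\le64k^{3/2}$.*

*Proof.* Compress $\Sigma$ to the orthogonal complement of $|0\rangle$ and $|*\rangle$. Let $\mathcal L$ be the span of the eigenvectors of this compression with eigenvalue at most $\sqrt k$. At most $\sqrt k$ eigenvectors are excluded. So the real subspace $\mathcal Y=\{x:e_x\in\mathcal L\}$ has codimension at most $2\sqrt k$.

By (12) with $h=|0\rangle$, each unit direction contributes at most $k$ to $I(w)$. Hence $\mathcal Y^\perp$ contributes at most $2k^{3/2}$. Let $x$ now range over an orthonormal basis of $\mathcal Y$. We bound the two terms of (11) separately, again with $h=|0\rangle$.

*First term.* Cauchy–Schwarz and the product structure give

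$$\begin{aligned}\sum_{x,y}\frac{|\langle\Psi|\Pi_yE_{0,e_x}|\Psi\rangle|^2}{p_w(y)}&\le\sum_x\|E_{0,e_x}\Psi\|^2\\&\le k+\sum_x|\langle e_x|\Sigma|0\rangle|^2\le k+k^{3/2}.\end{aligned}\tag{13}$$

The last step uses $|\langle u|\Sigma|0\rangle|^2\le\langle u|\Sigma|u\rangle\langle0|\Sigma|0\rangle\le k^{3/2}$ for unit $u\in\mathcal L$.

*A bound on all occupation numbers.* Put $r=\lceil\sqrt k\rceil$. For an $r$-subset $A$ of the executions, let $Q_A$ project their data registers onto $\operatorname{Sym}^r(\mathcal L)$. Define

$$Q=\sum_AQ_A,\qquad\Lambda=7r\Big(\mathbb 1+Q\big/\tbinom{7r}{r}\Big).$$

For unit $u\in\mathcal L$, we have $\binom{N_u}r=\sum_A|u\rangle\langle u|^{\otimes A}\preceq Q$. Every integer $\ell\ge0$ satisfies $\ell\le7r\big(1+\binom\ell r/\binom{7r}r\big)$, because $\binom\ell r/\ell$ is nondecreasing for $\ell\ge r$. Therefore $N_u\preceq\Lambda$ for all such $u$.

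Moreover, $Q$ is proportional to the Haar average of $\binom{N_u}r$ over unit $u\in\mathcal L$. So $\Lambda$ commutes with $\Pi_y$, $E_{*,0}$ and $N_0$.

Let $\Sigma_{\mathcal L}$ be the compression of $\Sigma$ to $\mathcal L$. It satisfies $\operatorname{tr}\Sigma_{\mathcal L}^\ell\le k(\sqrt k)^{\ell-1}$. Expanding the symmetric projector over permutations gives

$$\langle\Psi|Q|\Psi\rangle\le\frac{\operatorname{tr}(\Pi_{\rm sym}\Sigma_{\mathcal L}^{\otimes r})}{r!}\le\frac1{(r!)^2}\prod_{i=0}^{r-1}(k+i\sqrt k)\le\frac{(2k)^r}{(r!)^2}\le\binom{7r}r.$$

The last inequality follows from $\binom{7r}r\ge(6r)^r/r!$ and $r!\ge(r/e)^r$. Consequently $\langle\Psi|\Lambda|\Psi\rangle\le14r\le28\sqrt k$.

*Second term.* Put $B=E_{*,0}\Psi$. Since $\Psi$ does not populate $|*\rangle$, we have $E_{u,0}\Psi=E_{u,*}B$ for unit $u\in\mathcal L$.

On the sector $N_*=0$, we have $E_{u,*}E_{*,u}=N_u$. The operator $E_{*,u}$ lowers $N_u$ by one. It follows that $E_{*,u}E_{u,*}\preceq\mathbb 1+N_u\preceq\mathbb 1+\Lambda$ on the sector $N_*=1$, which contains $\Pi_y^{1/2}B$. As $\Pi_y$ commutes with $E_{u,*}$ and $\Lambda$,

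$$\begin{aligned}\sum_x\frac{|\langle\Psi|\Pi_yE_{e_x,0}|\Psi\rangle|^2}{p_w(y)}&\le\max_{u\in\mathcal L,\ \|u\|=1}\|E_{u,*}\Pi_y^{1/2}B\|^2\\&\le\langle B|\Pi_y(\mathbb 1+\Lambda)|B\rangle.\end{aligned}$$

The sum of the right side over $y$ is

$$\langle B|(\mathbb 1+\Lambda)|B\rangle=\langle\Psi|N_0(\mathbb 1+\Lambda)|\Psi\rangle\le k(1+28\sqrt k).\tag{14}$$

Combining (11), (13) and (14),

$$I(w)\le2k^{3/2}+2(k+k^{3/2})+2k(1+28\sqrt k)\le64k^{3/2}.\qquad∎$$

The last lemma shows that a round can be very informative only if the algorithm already knows much about $z$.

**Lemma 4.** *For each round, there is a subspace $\mathcal X\subseteq\mathbb R^d$ of dimension at least $3d/4$, determined by the history, such that $I(w)\le36k/\|z_{\mathcal X}\|^2$ on the support of the prior.*

*Proof.* At most $d/8$ eigenvalues of $\Sigma^0$ exceed $8k/d$. Let $\mathcal X$ consist of those $x$ for which $e_x$ is orthogonal to the corresponding eigenvectors. Its real codimension is at most $d/4$.

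If $z_{\mathcal X}=0$, there is nothing to prove. Otherwise put $x=z_{\mathcal X}/\|z_{\mathcal X}\|$ and $\phi=R_w^\dagger e_x$. Then $\langle\phi|\Sigma|\phi\rangle\le8k/d$, and

$$|\langle0|\phi\rangle|^2=|\langle0|R_w|0\rangle|^2\,\langle x,z\rangle^2\ge\|z_{\mathcal X}\|^2/2.$$

Use $h=\phi/\langle0|\phi\rangle$ in (12), and sum over the coordinate directions:

$$I(w)\le2k\|h\|^2+2d\langle h|\Sigma|h\rangle\le\frac{18k}{|\langle0|\phi\rangle|^2}\le\frac{36k}{\|z_{\mathcal X}\|^2}.\qquad∎$$

*Completion of the proof.* Let $k_i\le k$ be the size of round $i$, so that $\sum_ik_i\le N$. Let $\mathcal J_i$ be the value of $\mathcal J$ at the posterior after that round. Lemma 3 and (7) give

$$\mathbb E\mathcal J_{\rm final}\le80\pi^2d^2+256\sqrt k\,N.$$

Comparison with (9) yields $N=\Omega(d^2/(\varepsilon\sqrt k))$.

Next, combine Lemma 4 with (7) and (8). Since $3d/4-2\ge d/4$,

$$\mathbb E[\mathcal J_i\mid\text{history before round }i]\le\mathcal J_{i-1}\big(1+2304\,k_i/d^2\big).$$

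Thus $\mathcal J_i\exp(-2304\sum_{j\le i}k_j/d^2)$ is a supermartingale, and

$$\mathbb E\mathcal J_{\rm final}\le80\pi^2d^2\exp(2304N/d^2).$$

Comparison with (9) yields $N=\Omega(d^2\log(1/\varepsilon))$ for small $\varepsilon_0$. The two bounds together prove (b). Taking the least $M$ allowed by Lemma 2 gives the stated number of qubits. ∎

## 7. Conclusions

A logarithmic-size index register can deliver the factor-$d$ saving sought in [1], with every shot counted and without reversing the circuit. For well-conditioned, warm-started training, equation (1) determines the saving for every accuracy below a constant, every ansatz error up to $1/2$ and every batch size. In the batch model, the full saving requires an accurate ansatz and joint measurements on order $d^2$ executions.

The results concern execution counts with noiseless ancillas. They do not address barren plateaus or the search for a warm start. The lower bounds treat the fixed gates as black boxes, one of which is random and need not have a short description. We have not shown that the factor $L/\mu^2$ in Theorem 1 is optimal. It also remains open whether Theorem 3(b) holds when the executions within a batch may share ancillas and coherent feedback.
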